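# Exact Exponential Rates for the Number of Scenarios Needed to Bound Expectations of Lipschitz Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Bounds of Jensen and Edmundson-Madansky type replace a random vector by finitely many scenarios that underestimate, or overestimate, the expectation of every convex function. We determine how many scenarios this takes in high dimension. Let the distribution be arbitrary on the Euclidean unit ball of $\mathbf R^d$, allow scenarios anywhere in $\mathbf R^d$, and require an error of at most $\varepsilon<1$ for all convex 1-Lipschitz functions at once. Up to factors polynomial in $d$ and $1/\varepsilon$, the worst-case number of scenarios is $\varepsilon^{-d/2}$ for lower bounds and $\big(\tfrac12+\sqrt{\tfrac14+\varepsilon^{-2}}\big)^{d/2}$ for upper bounds. The second number also suffices for a lower and an upper bound that lie within Wasserstein distance $\varepsilon$ of each other. The method gives a minimax theorem for each individual distribution on the unit ball of any norm. With an extra error $\eta$, one pair of bounds serves all these functions, and its size exceeds that needed for the hardest single function by a factor polynomial in $d/\eta$. We apply the results to two-stage stochastic programs with complete recourse.

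## 1 Introduction

This paper concerns the number of function evaluations needed to bound $\mathbf Ef(\xi)$ when $f$ is convex and $\xi$ is a random $d$-vector. We study distributional approximations, in which the law of $\xi$ is replaced by a discrete law that does not depend on $f$. This independence matters in stochastic programming, where $f$ changes with the first-stage decision. Each scenario contributes one second-stage problem, so the number of scenarios is the natural measure of effort.

Jensen's lower bound uses one scenario. The upper bound of Edmundson [9] and Madansky [16], extended to dependent components by Frauendorfer [11], uses the $2^d$ vertices of a hyper-rectangle. Dokov and Morton [7] place it at the head of a decreasing sequence built from Bernstein polynomials. Their order-$n$ bound has $(n+1)^d$ scenarios on a hyper-rectangle and $\binom{n+d}{d}$ on a simplex. Its error for Lipschitz functions can be of order $n^{-1/2}$, so on a hyper-rectangle accuracy $\varepsilon$ costs roughly $\varepsilon^{-2d}$ scenarios. Their discussion of effort raises the question of the least possible growth in $d$.

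Bounds can also be tightened by partitioning the support; see [4] and the survey [17]. Cells of diameter $\varepsilon$ give accuracy $\varepsilon$ with roughly $\varepsilon^{-d}$ scenarios. Primal and dual quantization [13, 14, 21] give lower and upper bounds with this same exponent for Lipschitz functions. They achieve the exponent $d/2$ for functions with Lipschitz gradient, and [15] obtains second-order rates for univariate convex functions under conditions on the distribution.

The exponent $d/2$ is also familiar from the polyhedral approximation of one convex body [6, 8] and from the metric entropy of convex functions [5]. The dependence of polyhedral approximation on the dimension is studied in [3, 20]. These results do not supply one scenario set that gives valid bounds for all convex functions.

Our main result, Theorem 5, treats arbitrary distributions on the Euclidean unit ball and convex 1-Lipschitz functions on $\mathbf R^d$. Let $N^-(\varepsilon)$ and $N^+(\varepsilon)$ be the worst-case numbers of scenarios for lower and upper bounds with error $\varepsilon$. We determine both up to polynomial factors. In particular, for $0<\varepsilon<1$,

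$$\lim_{d\to\infty}N^-(\varepsilon)^{2/d}=\frac1\varepsilon,\qquad \lim_{d\to\infty}N^+(\varepsilon)^{2/d}=\frac12+\sqrt{\frac14+\frac1{\varepsilon^2}}\;\equiv\;\Gamma(\varepsilon).\tag{1}$$

Dokov and Morton remark that upper-bounding schemes seem easier to devise than lower-bounding ones. In terms of scenarios the comparison is reversed: since $\varepsilon\Gamma(\varepsilon)>1+\varepsilon/2$, upper bounds are exponentially more expensive.

Theorem 4 concerns each boundedly supported distribution separately. It shows that tailoring a pair of bounds to the function can save only a polynomial factor on the hardest function, up to a small loss of accuracy. Theorem 6 and Corollary 7 cover other supports and norms, including hyper-rectangles. All of these results are aimed at large $d$, and the polynomial factors dominate when $d$ is small.

We use several known tools. Minty's parametrization of a subdifferential [19] plays the role that nearest-point projection plays in [6, 8]. The duality theorem for barycentric transport is from [12], and the way we shift a coupling is related to the convex-order projections of [1]. Our sampling step is a second-moment form of Wyner's soft-covering argument [23]. To our knowledge, two ideas are new. The first is to center a random perturbation by a fixed-point equation, so that the lower and upper errors add up to a single covariance. The second is to sample lower and upper scenarios in pairs, which avoids a union bound over functions.

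Section 2 constructs bounds for one function, and Section 3 converts them into finite bounds for all functions. Section 4 counts scenarios and proves the matching impossibility results. Section 5 turns to stochastic programs, and Section 6 is a summary.

## 2 The Single-Function Case

Throughout, $d\ge2$, and $C$ denotes an absolute constant whose value may change. We write $|\cdot|$ for the Euclidean norm and $B$ for its unit ball. Let $\|\cdot\|$ be any norm on $\mathbf R^d$, and let $\Pi$ be the unit ball of its dual. Let $\mathcal F$ be the set of convex functions $f:\mathbf R^d\to\mathbf R$ that are 1-Lipschitz for $\|\cdot\|$. Their subgradients lie in $\Pi$. The vector $\xi$ has law $\mu$, supported in a compact set $\Xi$.

Write $\nu f=\int f\,d\nu$, and write $\nu\preceq\nu'$ if $\nu f\le\nu'f$ for every convex $f:\mathbf R^d\to\mathbf R$. We use the following terms.

- A *lower bound* is a finitely supported law $\nu^-\preceq\mu$, and an *upper bound* is a finitely supported law $\nu^+\succeq\mu$.
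- The *size* of a bound is its number of atoms, and its *error* is $\sup_{f\in\mathcal F}|\nu^\pm f-\mu f|$.
- A *bracket* is a pair $(\nu^-,\nu^+)$. Its size is the larger of the two sizes, and its *gap* is $\sup_{f\in\mathcal F}(\nu^+f-\nu^-f)$.

The gap is at most the Wasserstein distance $\mathcal W(\nu^-,\nu^+)$, the infimum of $\mathbf E\|Y-Y'\|$ over couplings of the two laws.

For now we allow a continuum of scenarios and replace their number by a density bound. Suppose $|\xi|\le R$. An *$(M,R)$-pair* consists of random vectors $Y^-,Y^+\in RB$, defined jointly with $\xi$, such that almost surely

$$\mathbf E[\xi\mid Y^-]=Y^-,\qquad \mathbf P(Y^\pm\in\cdot\mid\xi)\le MQ^\pm\tag{2}$$

for some probability measures $Q^\pm$ on $RB$. The pair is *unbiased* if $\mathbf E[Y^+\mid\xi]=\xi$. Its *cost* for $f$ is

$$\mathbf E\big\|\xi-\mathbf E[Y^+\mid\xi]\big\|+\mathbf Ef(Y^+)-\mathbf Ef(Y^-).\tag{3}$$

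Strassen's theorem [22] says that compactly supported laws satisfy $\nu\preceq\nu'$ exactly when they have a coupling with $\mathbf E[Y'\mid Y]=Y$. A bracket of size $M$ with atoms in $RB$ therefore gives an unbiased $(M,R)$-pair of cost $\nu^+f-\nu^-f$, with $Q^\pm$ uniform on the atoms.

Fix $f\in\mathcal F$ and $b>0$. Every $\zeta\in\mathbf R^d$ has a unique decomposition

$$\zeta=y(\zeta)+b\,u(\zeta),\qquad u(\zeta)\in\partial f(y(\zeta)),$$

and the maps $y$ and $u$ are continuous [19]. Let $Z$ be a random vector whose conditional law given $\xi$ is at most $MQ$ for some probability measure $Q$, and suppose $|y|\le R$ on the support of $Q$. Then

$$Y^+=y(Z),\qquad Y^-=\mathbf E[\xi\mid Z]$$

is an $(M,R)$-pair. Write $\mathbf E_\xi$ for conditional expectation given $\xi$, and put

$$U=u(Z),\qquad z=\mathbf E_\xi Z,\qquad \bar u=\mathbf E_\xi U,\qquad \bar y=\mathbf E_\xi Y^+=z-b\bar u,$$

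$$v^2=\mathbf E_\xi|Z-z|^2,\qquad \sigma^2=\mathbf E_\xi|U-\bar u|^2 .$$

Convexity gives $f(Y^+)-f(Y^-)\le\langle U,Y^+-Y^-\rangle$. Because $U$ is a function of $Z$, the right-hand side has the same mean as $\langle U,Y^+-\xi\rangle$. Moreover,

$$\mathbf E_\xi\langle U,Y^+-\xi\rangle=\langle\bar u,\bar y-\xi\rangle+\mathbf E_\xi\big\langle U-\bar u,\,(Z-z)-b(U-\bar u)\big\rangle .$$

By the Cauchy-Schwarz inequality, the cost is at most $\mathbf E\kappa$, where

$$\kappa=\|\xi-\bar y\|-\langle\bar u,\xi-\bar y\rangle+\sigma v-b\sigma^2 .\tag{4}$$

It remains to choose $Z$. In each case below we specify laws $\lambda_z$ with mean $z$ that depend weakly continuously on $z$. The map $\bar u(z)=\int u\,d\lambda_z$ is then continuous with values in $\Pi$. Given $\xi$, we draw $Z$ from $\lambda_z$, where $z$ solves a fixed-point equation. Brouwer's theorem supplies a solution. The solution set is compact and has closed graph in $\xi$, so its lexicographically least element is a Borel function of $\xi$.

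**Lemma 1** *Let $\Xi,\Pi\subset\rho B$ and $r>0$. Every $f\in\mathcal F$ has an unbiased $(M,R)$-pair of cost at most $\frac{d}{d+2}\cdot\frac{r^2}{4}$, where*

$$M=\frac{\operatorname{vol}(\Xi+\Pi+rB)}{\operatorname{vol}(rB)},\qquad R=3\rho+r .$$

**Proof.** Take $b=1$. Let $\lambda_z$ be uniform on $z+rB$, and let $Q$ be uniform on $\Xi+\Pi+rB$. Choose $z\in\xi+\Pi$ with $z=\xi+\bar u(z)$. Then $\bar y=\xi$, and $\kappa=\sigma v-\sigma^2\le v^2/4$ with $v^2=r^2d/(d+2)$. ∎

For the Euclidean ball we obtain exact rates by perturbing over spherical caps. For $0<t<1$ and $s=\sqrt{1-t^2}$, let $A(t)$ be the normalized area of the cap $\{\omega:|\omega|=1,\ \omega_1\ge t\}$. Then

$$\frac{s^{d-1}}{2d}\le A(t)\le\frac{s^{d-1}}2 .\tag{5}$$

The first inequality compares the cap with its flat base, using that the volume of $B$ is at most twice that of the $(d-1)$-dimensional unit ball. The second holds because the convex hull of the cap lies in the half-ball of radius $s$ on the same base.

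**Lemma 2** *Let $\|\cdot\|=|\cdot|$ and $\Xi=B$. Let $0<t<1$, $s=\sqrt{1-t^2}$ and $0<\eta\le1$, and put*

$$M=\frac{4d}{t\eta s^{d-1}},\qquad R=\frac5t .$$

*Every $f\in\mathcal F$ has*

*(a) an unbiased $(M,R)$-pair of cost at most $s^2/t+\sqrt{6\eta/t}$, and*

*(b) an $(M,R)$-pair of cost at most $s^2+2\eta/t$.*

**Proof.** For $|z|\le2$ put $r=|z|/t+\eta$, so that $|z/r|<t$. The uniform law on the cap $\{\omega:\langle\omega,z\rangle\ge t|z|\}$ has a mean of length at least $t$ in the direction of $z$. Hence a unique mixture of this law with the uniform law on the sphere has mean $z/r$. For $z=0$ we use the uniform law alone.

Draw $\omega$ from this mixture and multiply it by an independent radius that is uniform on $[r-\eta,r+\eta]$. Call the resulting law $\lambda_z$. It has mean $z$, is weakly continuous in $z$, and satisfies

$$v^2=r^2+\frac{\eta^2}3-|z|^2\le\frac{s^2}{t^2}|z|^2+\frac{6\eta}t .\tag{6}$$

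Let $Q$ be the law of a uniform direction times an independent radius uniform on $[0,4/t]$. The density of $\lambda_z$ with respect to $Q$ is at most $2/(t\eta A(t))$, which is at most $M$ by (5). For $b\le1$ we have $|y|\le4/t+1\le R$ on the support of $Q$.

(a) Take $b=t$, and choose $z\in\xi+tB$ with $z=\xi+t\bar u(z)$. Then $\bar y=\xi$ and $|z|\le1+t|\bar u|$. Since $|U|\le1$, we have $\sigma^2+|\bar u|^2\le1$. By (4) and (6),

$$\kappa\le\frac{\sigma s}t+\sigma s|\bar u|-t\sigma^2+\sqrt{6\eta/t}.$$

Now apply

$$\frac{\sigma s}t\le\frac{\sigma^2+s^2}{2t},\qquad \sigma s|\bar u|\le\frac{t\sigma^2}2+\frac{s^2(1-\sigma^2)}{2t}.$$

The terms in $\sigma^2$ cancel because $1-s^2=t^2$. What remains is $s^2/t+\sqrt{6\eta/t}$.

(b) Take $b=1$, and choose $z$ equal to the Euclidean projection of $\xi+\bar u(z)$ onto $2t^2B$. By (6),

$$\sigma v-\sigma^2\le v^2/4\le t^2s^2+2\eta/t .$$

Here $\xi-\bar y=\xi+\bar u-z$. Put $\ell=|\xi+\bar u|$. If $\ell\le2t^2$, the first two terms of (4) vanish. Otherwise $\xi-\bar y=(\ell-2t^2)e$ with $e=(\xi+\bar u)/\ell$, and $\langle\bar u,e\rangle=\ell-\langle\xi,e\rangle\ge\ell-1$. Those two terms then sum to at most

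$$(\ell-2t^2)(2-\ell)\le(1-t^2)^2=s^4 .$$

Finally, $s^4+t^2s^2=s^2$. ∎

## 3 The Case of All Functions

The pairs of Section 2 depend on $f$ and need not be discrete. We now remove both defects. We use the following duality theorem [12]: for compactly supported laws $P$ and $P'$,

$$\sup_{f\in\mathcal F}(Pf-P'f)=\inf\mathbf E\big\|V-\mathbf E[Y\mid V]\big\|,\tag{7}$$

where the infimum is over couplings of $V\sim P$ and $Y\sim P'$.

**Proposition 3** *Let $\|\cdot\|\le L|\cdot|$ and $|\xi|\le R$. Suppose every $f\in\mathcal F$ has an $(M,R)$-pair of cost at most $\gamma$. For an integer $N\ge1$ put*

$$\gamma_N=\gamma+50\,dLR\sqrt{M/N}.$$

*Then $\mu$ has a lower bound of size at most $N$ and error at most $\gamma_N$. If the given pairs are all unbiased, then $\mu$ has a bracket of size at most $N+d+1$ with $\mathcal W(\nu^-,\nu^+)\le\gamma_N$.*

**Proof.** Put $\alpha=\sqrt{M/N}$ and $h=R\min\{\alpha,1\}$.

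*Step 1: one pair for all functions.* Partition $RB$ into finitely many Borel cells of Euclidean diameter at most $h$, and discard those of probability zero. Let $a$ be the index of the cell containing $\xi$. Denote the probability of cell $a$ by $p_a$ and its conditional mean by $\xi_a$.

Let $\mathcal A$ be the set of tuples $((P_a^\pm)_a,Q^\pm)$ of probability measures on $RB$ such that

$$P^\pm_a\le MQ^\pm\ \text{ for all }a,\qquad \sum_ap_a(\xi_a-y)\,P_a^-(dy)=0 .$$

The second condition is an identity of vector measures. Let $\bar y_a$ be the mean of $P_a^+$. In the unbiased case we also require $\bar y_a=\xi_a$. The set $\mathcal A$ is convex and weakly compact. With $P^\pm=\sum_ap_aP_a^\pm$, define

$$\Phi=\beta+P^+f-P^-f,\qquad \beta=\sum_ap_a\|\xi_a-\bar y_a\| .$$

This is convex and continuous on $\mathcal A$, and affine in $f\in\mathcal F$.

Given $f$, take its pair and replace $Y^-$ by $\mathbf E[\xi_a\mid Y^-]$, which moves it by at most $h$. The conditional laws given $a$ form an element of $\mathcal A$. By Jensen's inequality, its $\beta$ is at most the first term of (3). Thus $\min_{\mathcal A}\Phi\le\gamma+Lh$ for each $f$. By the minimax theorem [10], one element of $\mathcal A$ satisfies $\Phi\le\gamma+Lh$ for all $f\in\mathcal F$. We fix this element.

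*Step 2: pairing the scenarios.* By (7), there is a coupling of $V\sim P^+$ and $Y\sim P^-$ such that the vector $S=Y+V-\mathbf E[Y\mid V]$ satisfies

$$\mathbf E[S\mid V]=V,\qquad |S|\le3R,\qquad \mathbf E\|S-Y\|\le\gamma-\beta+2Lh .\tag{8}$$

Let $\pi$ be the law of $\theta=(Y,S)$. We link $\theta$ to the cell index in two ways. In the first, we draw $V$ from $P_a^+$ and then $\theta$ from its conditional law given $V$. In the second, we draw $Y$ from $P_a^-$ and then $\theta$ from its conditional law given $Y$.

Both links give $\theta$ the marginal law $\pi$. Let $k_a^+$ and $k_a^-$ be the respective conditional densities of $\theta$ given $a$, with respect to $\pi$. Then $\int k_a^+S\,d\pi=\bar y_a$, and $\pi$-almost everywhere

$$\sum_ap_ak_a^\pm=1,\qquad \sum_ap_ak_a^-\,(\xi_a-Y)=0 .\tag{9}$$

For either sign, all the measures $k_a^\pm\pi$ are bounded by $M$ times one probability measure, namely the image of $Q^\pm$ under the linking kernel. Hence $\int\max_ak_a^\pm\,d\pi\le M$. Together with (9), this gives

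$$\sum_ap_a\int(k_a^\pm)^2\,d\pi\le M.\tag{10}$$

*Step 3: sampling.* Draw $\theta_i=(Y_i,S_i)$, $i=1,\dots,N$, independently from $\pi$. Put $w^\pm_{ai}=k_a^\pm(\theta_i)/N$ and

$$\Delta^\pm=\sum_ap_a\Big|\sum_iw_{ai}^\pm-1\Big|,\qquad \Delta'=\sum_ap_a\Big|\sum_iw^+_{ai}S_i-\bar y_a\Big| .$$

Each inner expression is a centered average of independent terms. By (10) and the Cauchy-Schwarz inequality,

$$\mathbf E\Delta^\pm\le\alpha,\qquad \mathbf E\Delta'\le3R\alpha .\tag{11}$$

Normalize each row of $w^\pm$ to a probability vector $\hat w^\pm_{a\cdot}$, choosing it arbitrarily if the row is zero. Then $\sum_{a,i}p_a|\hat w^\pm_{ai}-w^\pm_{ai}|=\Delta^\pm$. By (9), the probabilities $q_i^\pm=\sum_ap_a\hat w_{ai}^\pm$ satisfy

$$\sum_i|q_i^\pm-1/N|\le\Delta^\pm.\tag{12}$$

Fix the sample for now. Let $\hat\nu_Y$ and $\hat\nu_S$ be the empirical laws of the $Y_i$ and the $S_i$.

*Step 4: exact bounds.* Given $\xi$, draw an index $I$ with probabilities $\hat w^-_{ai}$. Let $m_i=\mathbf E[\xi\mid I=i]$ and $\nu^-=\sum_iq_i^-\delta_{m_i}$. Jensen's inequality gives $\nu^-\preceq\mu$. By (9),

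$$q_i^-(m_i-Y_i)=\sum_ap_a(\hat w^-_{ai}-w^-_{ai})(\xi_a-Y_i).$$

Therefore $\sum_iq_i^-|m_i-Y_i|\le2R\Delta^-$. With (12), we obtain

$$\mathcal W(\nu^-,\hat\nu_Y)\le3LR\Delta^- .\tag{13}$$

Next put $\tilde\xi=\xi-\xi_a+\bar y_a$, which equals $\xi$ in the unbiased case. Define

$$e=\tilde\xi-\sum_i\hat w^+_{ai}S_i,\qquad \tau=\frac{|e|}{R+|e|}.$$

Averaging over $\xi$ gives $\mathbf E|e|\le h+\Delta'+3R\Delta^+$. We have the convex combination

$$\tilde\xi=(1-\tau)\sum_i\hat w^+_{ai}S_i+\tau\Big(\tilde\xi+R\frac e{|e|}\Big),$$

where the last term is absent if $e=0$. The point in parentheses lies in $3RB$. Express it through the $d+1$ vertices of a fixed regular simplex circumscribed about $3RB$; these vertices have length $3dR$.

Thus $\tilde\xi$ is a convex combination of $N+d+1$ fixed points. Taking expectations of the weights gives a law $\nu^+$ with $\mathbf Ef(\tilde\xi)\le\nu^+f$ for every convex $f$. It differs from $\sum_iq_i^+\delta_{S_i}$ by moving mass $\mathbf E\tau\le\mathbf E|e|/R$ over a distance of at most $(3d+3)R$. With (12),

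$$\mathcal W(\hat\nu_S,\nu^+)\le3LR\Delta^++(3d+3)L\,(h+\Delta'+3R\Delta^+).\tag{14}$$

Finally, $\mathcal W(\hat\nu_Y,\hat\nu_S)\le\frac1N\sum_i\|S_i-Y_i\|$. Add this to (13) and (14), and average the right-hand sides over the sample using (8) and (11). It follows that some sample satisfies

$$\mathcal W(\nu^-,\nu^+)\le\gamma-\beta+(21d+29)LR\alpha\le\gamma_N-\beta .$$

In the unbiased case, $(\nu^-,\nu^+)$ is the required bracket. In either case $\mathbf E\|\xi-\tilde\xi\|=\beta$, so $\mu f\le\nu^+f+\beta\le\nu^-f+\gamma_N$ for all $f\in\mathcal F$. ∎

Proposition 3 accepts pairs from any source. Applying it to brackets tailored to individual functions gives the minimax theorem.

**Theorem 4** *Let $\mu$ be supported in the unit ball of an arbitrary norm $\|\cdot\|$, and let $0<\varepsilon,\eta\le1$. Suppose that for each $f\in\mathcal F$ there is a bracket of size at most $M$, which may depend on $f$, with $\nu^+f-\nu^-f\le\varepsilon$. Then there is a single bracket of size at most $Cd^7\eta^{-6}M$ with $\mathcal W(\nu^-,\nu^+)\le\varepsilon+\eta$. In particular, its gap is at most $\varepsilon+\eta$.*

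**Proof.** By John's theorem [2] we may choose coordinates in which $\|\cdot\|\le|\cdot|\le\sqrt d\,\|\cdot\|$. It suffices to obtain $\varepsilon+4\eta$ for $\eta\le1/4$. We must first move distant atoms into a fixed ball.

Given $f\in\mathcal F$, take the bracket for $(1-\eta)f+\eta\|\cdot\|$. Both summands are convex, so

$$\nu^+f-\nu^-f\le\frac{\varepsilon}{1-\eta}\le\varepsilon+2\eta,\qquad \nu^+\|\cdot\|\le1+\frac\varepsilon\eta\le\frac2\eta .$$

Couple $Y\sim\nu^+$ with $\xi$ so that $\mathbf E_\xi Y=\xi$. Put $R=8d^2/\eta^2$, $\ell=\max\{1,|Y|/R\}$ and $\delta=\mathbf E_\xi\ell-1$. Then $\mathbf E\delta\le2\sqrt d/(\eta R)$, and

$$\xi=\frac1{1+2\delta}\,\mathbf E_\xi\Big[\ell\cdot\frac Y\ell\Big]+\frac\delta{1+2\delta}\,(2\xi)$$

is a convex combination of the points $Y/\ell$ and $2\xi$. Express $2\xi$ through the vertices of a fixed regular simplex circumscribed about $2\sqrt dB$; they have length $2d^{3/2}$. Averaging the weights gives an upper bound $\nu'$ with at most $M+d+1$ atoms, all in $RB$.

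Let $f_0$ be $f$ minus a supporting affine function at the origin. Then $0\le f_0\le2|\cdot|$, and convexity gives $\ell f_0(Y/\ell)\le f_0(Y)$. Since $\nu'$ and $\nu^+$ have the same mean,

$$\nu'f-\nu^+f=\nu'f_0-\nu^+f_0\le4d^{3/2}\,\mathbf E\delta\le\eta .$$

Every $f\in\mathcal F$ therefore has an unbiased $(M+d+1,R)$-pair of cost at most $\varepsilon+3\eta$. Apply Proposition 3 with $L=1$ and $N=\lceil(50dR/\eta)^2(M+d+1)\rceil$. ∎

## 4 The Number of Scenarios

Given $\Xi$ and the norm, let $N^-(\varepsilon)$ be the least $N$ such that every distribution on $\Xi$ has a lower bound of size at most $N$ and error at most $\varepsilon$. Define $N^+(\varepsilon)$ in the same way for upper bounds, and $N^{\rm br}(\varepsilon)$ for brackets with gap at most $\varepsilon$.

### 4.1 Spherical domain

The function $\Gamma=\Gamma(\varepsilon)$ in (1) has a geometric meaning. Let $c\in(0,1)$ solve $1/c-c=\varepsilon$. Then

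$$\Gamma=\frac1{1-c^2},\qquad \varepsilon=\frac1{c\,\Gamma}.$$

By (5), a cap with parameter $c$ covers about a fraction $\Gamma^{-d/2}$ of the sphere. For the uniform law on the sphere, this suggests using $\Gamma^{d/2}$ directions, with lower scenarios at radius $c$ and upper scenarios at radius $1/c$. The next theorem shows that, up to polynomial factors, no distribution needs more scenarios than this picture suggests.

**Theorem 5** *Let $\|\cdot\|=|\cdot|$, $\Xi=B$ and $d\ge2$.*

*(a) For every $\varepsilon>0$,*

$$\frac{\Gamma^{(d-3)/2}}{5d}\le N^+(\varepsilon)\le N^{\rm br}(\varepsilon)\le Cd^7(1+\varepsilon)^2\,\Gamma^{(d+7)/2}.$$

*Brackets obeying the last estimate can be chosen with $\mathcal W(\nu^-,\nu^+)\le\varepsilon$.*

*(b) For $0<\varepsilon<1$,*

$$\frac{\varepsilon^{-(d-3)/2}}{2d}\le N^-(\varepsilon)\le Cd^8\,\varepsilon^{-(d+5)/2}.$$

**Proof.** *Existence.* In both parts we use Lemma 2 to obtain cost at most $\varepsilon-\varepsilon/(2d)$. We then apply Proposition 3 with $L=1$ and

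$$N=\big\lceil(100d^2R/\varepsilon)^2M\big\rceil,$$

which gives $\gamma_N\le\varepsilon$. Note that $(1-1/d)^{(d-1)/2}\ge1/2$.

For (a), take $s^2=(1-1/d)/\Gamma$ and $\eta=t/(24d^2\Gamma^2)$. Then $t>c$, so

$$\frac{s^2}{t}\le\Big(1-\frac1d\Big)\varepsilon,\qquad \sqrt{\frac{6\eta}t}=\frac1{2d\Gamma}\le\frac\varepsilon{2d}.$$

Moreover $R/\varepsilon\le5\Gamma$ and $M\le192\,d^3t^{-2}\Gamma^{(d+3)/2}$. Since $1/t\le1/c\le1+\varepsilon$, the estimate follows.

For (b), take $s^2=(1-1/d)\varepsilon$ and $\eta=t\varepsilon/(4d)$. The cost is at most $\varepsilon-\varepsilon/(2d)$. Since $t^2\ge1/d$, we have $R\le5\sqrt d$ and $M\le32\,d^3\varepsilon^{-(d+1)/2}$, which gives the estimate.

*Necessity.* Let $\mu$ be uniform on the unit sphere, and let $\nu$ have $N$ atoms. Let $\omega_i$ be the unit vectors in the directions of its nonzero atoms, and define

$$\varphi(y)=\max\{0,\ \max_i\langle y,\omega_i\rangle\}\in\mathcal F .$$

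Then $\varphi=|\cdot|$ on the atoms of $\nu$. On the sphere, $\varphi<t$ outside a set of measure at most $NA(t)$.

For (a), suppose that $\nu\succeq\mu$ has error at most $\varepsilon$. The $\omega_i$ must span $\mathbf R^d$, so $\operatorname{co}\{\pm\omega_i\}$ is the unit ball of a norm $g$. We have $g\le|\cdot|$ on the atoms of $\nu$. For a unit vector $y$ we have $1\le g(y)\max_i|\langle y,\omega_i\rangle|$. Therefore

$$\nu\varphi\ge\nu g\ge\mu g\ge\frac{1-2NA(t)}t,\qquad \mu\varphi\le t+NA(t),$$

and so $\varepsilon\ge1/t-t-3NA(t)/t$.

Take $t=c(1-\delta)$ with $\delta=1/(d\Gamma)$. Then $1/t-t\ge\varepsilon+\delta/t$, which forces $N\ge\delta/(3A(t))$. Since $1-t^2\le(1+2/d)/\Gamma$, inequality (5) gives $A(t)\le\frac{\mathrm e}2\Gamma^{-(d-1)/2}$. This proves (a).

For (b), suppose that $\nu\preceq\mu$ has error at most $\varepsilon$. Let $f\in\mathcal F$ be the distance to the convex hull of $0$ and the points $t\omega_i$. On the atoms of $\nu$ we have $f\le(\varphi-t)_+$, and the latter function is convex. Hence

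$$\nu f\le\mu(\varphi-t)_+\le NA(t).$$

If $|y|=1$ and $\varphi(y)<t$, every point of that convex hull has inner product at most $t^2$ with $y$. Thus $f(y)\ge1-t^2$. It follows that

$$\varepsilon\ge\mu f-\nu f\ge1-t^2-2NA(t).$$

If $(1+1/d)\varepsilon<1$, choose $1-t^2=(1+1/d)\varepsilon$. Then (5) gives

$$N\ge\frac{\varepsilon}{2dA(t)}\ge\frac{\varepsilon^{-(d-3)/2}}{\sqrt{\mathrm e}\,d}.$$

Otherwise the asserted lower estimate is less than one. ∎

The two laws in part (a) are much closer to each other than they need be to $\mu$. For the uniform law on the sphere, a point outside the $N$ caps is at distance at least $s$ from every atom. Thus every $N$-point law satisfies $\mathcal W(\nu,\mu)\ge s(1-NA(t))$. For our brackets this distance is at least $\Gamma^{-1/2}-o(1)$ as $d\to\infty$, which is about $\sqrt\varepsilon$ for small $\varepsilon$. An analysis based on Wasserstein distance to $\mu$ therefore cannot yield (1).

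### 4.2 General convex domain

For other supports and norms we estimate the number of scenarios by volumes. The number $N^{\rm br}(\varepsilon)$ is unchanged by a linear change of variables applied to both $\Xi$ and the norm, so the following result may be used in whichever coordinates are best.

**Theorem 6** *Let $\Xi$ be compact and convex, let $\Xi,\Pi\subset\rho B$, and let $\varepsilon>0$. Then*

$$\frac{\operatorname{vol}(\Xi\cap\Pi)}{\mathrm e\,\operatorname{vol}(\sqrt\varepsilon B)}\le N^{\rm br}(\varepsilon)\le Cd^4\Big(1+\frac{\rho^2}\varepsilon\Big)^2\,\frac{\operatorname{vol}\big(\tfrac12(\Xi+\Pi)+\sqrt\varepsilon B\big)}{\operatorname{vol}(\sqrt\varepsilon B)} .$$

**Proof.** Apply Lemma 1 with $r=2\sqrt\varepsilon$. Its $M$ is the volume ratio on the right, and its cost is at most $\varepsilon-2\varepsilon/(d+2)$. The upper estimate follows from Proposition 3 with $L=\rho$, $R=3\rho+2\sqrt\varepsilon$ and $N=\lceil(25d(d+2)LR/\varepsilon)^2M\rceil$.

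For the lower estimate, assume that $D=\Xi\cap\Pi$ has positive volume, and let $\mu$ be uniform on $D$. Let $p_D$ be the Euclidean projection onto $D$. The function

$$f(y)=\max_{u\in D}\big(\langle u,y\rangle-\tfrac12|u|^2\big)=\tfrac12|y|^2-\tfrac12|y-p_D(y)|^2$$

belongs to $\mathcal F$. Take a bracket of size $N$ and gap at most $\varepsilon$, with its unbiased pair. Since $\xi,Y^-\in D$,

$$\mu f-\nu^-f=\tfrac12\mathbf E|\xi-Y^-|^2 .$$

Since $\mathbf E[Y^+\mid\xi]=\xi$,

$$\nu^+f-\mu f=\tfrac12\mathbf E\big[|Y^+-\xi|^2-|Y^+-p_D(Y^+)|^2\big]\ge\tfrac12\mathbf E|\xi-p_D(Y^+)|^2 .$$

Define $r_0$ by $N\operatorname{vol}(r_0B)=\operatorname{vol}(D)$. The probability that $\xi$ is within distance $r$ of a given $N$-point set is at most $(r/r_0)^d$. Its mean squared distance to that set is therefore at least $r_0^2d/(d+2)$. Adding the last two displays gives $\varepsilon\ge r_0^2d/(d+2)$, and $(1+2/d)^{d/2}\le\mathrm e$ completes the proof. ∎

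**Corollary 7** *Let $0<\varepsilon\le1$.*

*(a) If $\Xi$ is the unit ball of an arbitrary norm $\|\cdot\|$, then*

$$(C\varepsilon)^{-d/2}\le N^{\rm br}(\varepsilon)\le(C/\varepsilon)^{d/2+2}.$$

*(b) If $\Xi=[-1,1]^d$ and $\|y\|=\frac1d\sum_j|y_j|$, then every limit point of $N^{\rm br}(\varepsilon)^{1/d}$ as $d\to\infty$ lies between $\sqrt{2/(\pi\mathrm e\varepsilon)}$ and $\exp(2\varepsilon^{1/3})\sqrt{2/(\pi\mathrm e\varepsilon)}$.*

**Proof.** (a) Here $\Pi$ is the polar of $\Xi$. Milman's theorem [18], [2, Chapter 8] provides an absolute constant $K$ and linear coordinates with the following property. Each of $\Xi$ and $\Pi$ is covered by $K^d$ translates of $B$, and $B$ is covered by $K^d$ translates of either one.

We may then take $\rho=K^d$, and $\frac12(\Xi+\Pi)+\sqrt\varepsilon B$ is covered by $K^{2d}$ balls of radius 2. Also, $B$ is covered by $K^{2d}$ intersections of a translate of $\Xi$ with a translate of $\Pi$. Each such intersection lies in a translate of $2(\Xi\cap\Pi)$, so $\operatorname{vol}(\Xi\cap\Pi)\ge(2K^2)^{-d}\operatorname{vol}(B)$. Now apply Theorem 6.

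(b) After dividing the variables by $\sqrt d$, we have $\Xi=\Pi=d^{-1/2}[-1,1]^d$ and $\rho=1$. For $\lambda>0$, integrating $\exp\{\lambda(\varepsilon d-\operatorname{dist}(y,[-1,1]^d)^2)\}$ gives

$$\operatorname{vol}\big([-1,1]^d+\sqrt{\varepsilon d}\,B\big)^{1/d}\le\mathrm e^{\lambda\varepsilon}\big(2+\sqrt{\pi/\lambda}\big).$$

For $\lambda=\varepsilon^{-2/3}$ this is at most $2\exp(2\varepsilon^{1/3})$. The claim follows from Theorem 6 and $\operatorname{vol}(B)^{1/d}\sim\sqrt{2\pi\mathrm e/d}$. ∎

In the setting of part (b), for large $d$ and small $\varepsilon$, the optimal effort is about $0.484/\sqrt\varepsilon$ points per coordinate. The Bernstein bound of [7] needs about $2/(\pi\varepsilon^2)$ points per coordinate already for $\xi\equiv0$ and $f=\|\cdot\|$.

## 5 An Approximation Result

Consider the stochastic program

$$(P)\qquad z^*=\min_{x\in X}\mathbf Ef(x,\xi).$$

We assume that $X$ is compact and $f$ is continuous on $X\times\mathbf R^d$. We also assume that each $f(x,\cdot)$ is convex and $\Lambda$-Lipschitz in the Euclidean norm. These conditions hold for a two-stage linear program with fixed, complete recourse, deterministic second-stage costs, a feasible second-stage dual, and randomness in the technology matrix and right-hand side.

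Let $(P^-)$ and $(P^+)$ be the programs obtained by replacing $\mu$ with $\nu^-$ and $\nu^+$. Denote their optimal values by $z^-$ and $z^+$, and let $x^+$ solve $(P^+)$. The next theorem covers a known distribution and a distribution known only through its moments.

**Theorem 8** *(a) Let $\mu$ be supported in a Euclidean ball of radius $\rho$, and let $0<\varepsilon\le1$. There is a bracket of size at most $Cd^7\Gamma(\varepsilon)^{(d+7)/2}$ such that every program $(P)$ as above satisfies*

$$z^-\le z^*\le\mathbf Ef(x^+,\xi)\le z^+\le z^-+\Lambda\rho\varepsilon .$$

*(b) Suppose we know only that $\xi\in[-1,1]^d$, together with the cross-moments $\mathbf E[\xi_1^{i_1}\cdots\xi_d^{i_d}]$ for $0\le i_j\le n$. There is a law $\nu^+$, depending only on these moments and with at most $Cd^7(\sqrt n+1)^{(d+7)/2}$ atoms, such that every compatible distribution and every program $(P)$ as above satisfy*

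$$z^*\le\mathbf Ef(x^+,\xi)\le z^+\le z^*+2\Lambda\sqrt{d/n}.$$

**Proof.** (a) Translate and rescale the bracket of Theorem 5(a). For every $x\in X$ the three objective functions are ordered, and the outer two differ by at most $\Lambda\rho\varepsilon$. Now minimize over $x$.

(b) Given $\xi$, let $\xi'_j$ be the average of $n$ independent signs with mean $\xi_j$, independently over $j$. The law $\mu_n$ of $\xi'$ is the discrete law behind the order-$n$ bound of [7], and it depends only on the given moments.

Since $\mathbf E[\xi'\mid\xi]=\xi$ and $\mathbf E|\xi'-\xi|^2\le d/n$, replacing $\mu$ by $\mu_n$ raises the objective at each $x$ by an amount in $[0,\Lambda\sqrt{d/n}]$. Apply the construction in (a) to $\mu_n$ with $\rho=\sqrt d$ and $\varepsilon=n^{-1/2}$. This raises the objective by a further amount in the same interval. Finally, $\Gamma(n^{-1/2})\le\sqrt n+1$. ∎

Part (b) uses the same information as the order-$n$ bound of Dokov and Morton, and it doubles the error estimate $\Lambda\sqrt{d/n}$. In return, the exponential factor in the effort falls from $(n+1)^d$ to $(\sqrt n+1)^{d/2}$, which is about its fourth root when $n$ is large.

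## 6 Summary

For distributions on the Euclidean unit ball and convex 1-Lipschitz functions, we determined the worst-case number of scenarios in lower and upper distributional bounds up to polynomial factors. The two numbers are $\varepsilon^{-d/2}$ and $\Gamma(\varepsilon)^{d/2}$, and the uniform law on the sphere is extremal for both to this precision. For the unit ball of any norm, the size of a bracket is determined up to a factor $C^d\varepsilon^{-2}$. For each distribution on such a ball, a bracket serving all functions is only polynomially larger than the hardest single function requires, at a slightly larger error.

The results have limits. The atoms of our upper bounds may lie outside the support, so $f$ must be finite there. We count scenarios and make no claim about the time needed to construct them. Our impossibility results concern accuracy over the whole Lipschitz class, and a particular stochastic program may need far fewer scenarios.
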